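# The LQG Cost of a Coprime Factor Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Linear Quadratic Gaussian (LQG) synthesis under coprime factor uncertainty constrains the $\mathcal H_\infty$ norm of the controller's coprime factors. This paper determines how much that constraint can cost. Suppose the controller must retain a fraction $1/\lambda$ of the best normalized coprime factor margin available for the plant. Over plants of all orders and dimensions, stable or not, the largest relative increase of the optimal LQG cost is $1/(e^{\pi(\lambda-1)}-1)$, up to universal constants. The classical bound is $1/(\lambda^2-1)$. If the true plant is only known to lie in a ball whose radius is a small fraction $\eta$ of the best margin, the minimax relative sub-optimality is of exact order $\eta^2+e^{-\pi\lambda}$. A quadratic rate in the model error therefore costs a logarithmic factor in the margin, however fragile the LQG controller itself may be.

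## 1. Introduction

A controller designed from an estimated model must tolerate the estimation error, and the LQG controller has no guaranteed margins (Doyle, 1978). Zhang et al. (2021) model this error as a perturbation of the plant's coprime factors, of unrestricted McMillan degree. Their synthesis minimizes the $\mathcal H_2$ norm of the controller's coprime factors subject to a bound on the $\mathcal H_\infty$ norm of the same factors. Following Mania et al. (2019) and Zheng et al. (2021), they describe a trade-off between fast sub-optimality rates and robustness.

This paper asks for the rate of exchange. **How much LQG performance can be lost by insisting on a given fraction of the best possible margin?**

### 1.1 The Constrained LQG Problem

Consider a discrete-time plant $G$ with $m$ inputs and $p$ outputs in the loop $y=G(u+w)+\nu$, $u=-Ky$, where $w,\nu$ are independent unit white noises. For a stabilizing $K$, set

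$$
T(G,K)=\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}I&G\end{bmatrix},\qquad J(G,K)=\|T\|_2^2,\qquad b(G,K)=\|T\|_\infty^{-1}.
$$

Then $J$ is the steady-state mean of $|y|^2+|u|^2$, and $b$ is the normalized coprime factor margin. Write $J_{\rm opt}(G)=\inf_KJ(G,K)$ and $\gamma_{\max}(G)=\sup_Kb(G,K)$. For $\lambda>1$, define

$$
\mathcal E(\lambda)=\sup_G\ \inf_{K:\ b(G,K)\ge\gamma_{\max}(G)/\lambda}\ \frac{J(G,K)-J_{\rm opt}(G)}{J_{\rm opt}(G)}. \tag{1}
$$

The supremum runs over all proper real-rational plants of all sizes.

### 1.2 The Main Technical Ingredient

The Youla parameter of a nearly maximally robust controller is moved towards that of the LQG controller by a soft threshold. The threshold has to preserve causality. It may also lose only an *additive* constant in the $\mathcal H_\infty$ norm, because a multiplicative loss would change the exponent.

Both requirements are met by arranging the data in a stable square matrix function whose numerical range lies in a strip, and applying a holomorphic soft threshold to that matrix. The exponent $\pi$ comes from the width of the strip.

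### 1.3 Contributions

Theorem 3.1 determines $\mathcal E(\lambda)$ up to universal constants for every $\lambda>1$. The best earlier bound known to me is $1/(\lambda^2-1)$, which follows from Kaftal et al. (1992) and Foias and Frazho (1992). The new upper bound extends to regular single-channel mixed $\mathcal H_2/\mathcal H_\infty$ problems (Corollary 3.3).

Theorem 4.2 gives the sharp joint dependence of the sub-optimality on the model error and the required margin. Its constants do not involve the plant's order, dimensions or poles, or the margin of its LQG controller.

Section 2 fixes the setting. Sections 3 and 4 treat the nominal and the uncertain plant, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2. General Setup and Technical Preliminaries

Transfer matrices are written in the delay variable $\zeta=z^{-1}$. Integrals without limits are over the unit circle, with normalized length.

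| Notation | Meaning |
|---|---|
| stable | real-rational, with no poles in $\lvert\zeta\rvert\le1$ |
| strictly anticausal | real-rational, bounded on the circle, with only negative powers of $\zeta$ in its Fourier series |
| $F^*$ | $F(1/\zeta)^{\mathsf T}$, the adjoint on the circle |
| $\lVert F\rVert_2^2$ | $\int\operatorname{tr}F^*F$ |
| $\lVert F\rVert_\infty$ | largest singular value over the circle |

### 2.1 The Youla Parameterization

Take a doubly coprime factorization of the nominal model $G^{\tt md}=\tilde M^{-1}\tilde N=NM^{-1}$. For stable $Q$, put

$$
W=\begin{bmatrix}\tilde M&\tilde N\end{bmatrix},\quad Z=\begin{bmatrix}-N\\M\end{bmatrix},\quad V_Q=\begin{bmatrix}\tilde Y_Q\\\tilde X_Q\end{bmatrix}=V_0+ZQ,\quad U_Q=\begin{bmatrix}-X_Q&Y_Q\end{bmatrix}.
$$

Then $WV_Q=I$, $WZ=0$ and $V_QW+ZU_Q=I$. The stabilizing controllers are $K_Q=\tilde X_Q\tilde Y_Q^{-1}$, with closed loops $T_Q=V_QW$.

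For a strictly proper plant every $K_Q$ is proper. In general the exceptional $Q$ are nowhere dense. Removing them changes none of the infima below, since the constraint sets are convex with nonempty interior.

The plant's factors are **normalized** throughout: $WW^*=I$ and $Z^*Z=I$. After shifting $Q$, we may assume that $F=Z^*V_0$ is strictly anticausal. Let $\sigma=\inf_Q\|F+Q\|_\infty$. The following reduction is classical (cf. Glover and McFarlane, 1989).

**Proposition 2.1.** *For every stable $Q$,*

$$
J(G^{\tt md},K_Q)=p+\|F\|_2^2+\|Q\|_2^2,
$$

$$
b(G^{\tt md},K_Q)^{-2}=\|V_Q\|_\infty^2=\|U_Q\|_\infty^2=1+\|F+Q\|_\infty^2 .
$$

*In particular $Q=0$ is LQG optimal, and $\gamma_{\max}=(1+\sigma^2)^{-1/2}$.*

### 2.2 Model Uncertainty

Let $\mathcal G_\gamma$ be the set of plants with left factors $W+\Delta$, where $\Delta$ is stable and $\|\Delta\|_\infty<\gamma$. If $\gamma\|V_Q\|_\infty\le1$, then $K_Q$ stabilizes every such plant $G^{\tt pt}$, and (Zhang et al., 2021, Section 3)

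$$
T(G^{\tt pt},K_Q)=V_Q(I+\Delta V_Q)^{-1}(W+\Delta). \tag{2}
$$

## 3. Robust Controller Synthesis

The inner problem in (1) is the convex program

$$
\inf_{Q\text{ stable}}\|V_Q\|_2\quad\text{subject to}\quad\|V_Q\|_\infty\le\lambda/\gamma_{\max}. \tag{3}
$$

This is also the inner program of Zhang et al. (2021).

**Theorem 3.1.** *There are universal constants $c,C>0$ such that*

$$
\frac{c}{e^{\pi(\lambda-1)}-1}\le\mathcal E(\lambda)\le\frac{C}{e^{\pi(\lambda-1)}-1}\qquad\text{for all }\lambda>1. \tag{4}
$$

*For $\lambda\ge2$,*

$$
\tfrac12e^{-\pi\lambda}\le\mathcal E(\lambda)\le e^{-\pi(\lambda-9)}. \tag{5}
$$

*The lower bounds hold already for strictly proper single-input, single-output plants.*

**Remark 1 (Margin needed for a given accuracy).** For small $\varepsilon$, the threshold value of $\lambda$ that guarantees relative excess cost $\varepsilon$ on every plant lies between $\frac1\pi\log\frac1\varepsilon-0.23$ and $\frac1\pi\log\frac1\varepsilon+9$. For $\varepsilon=10^{-4}$, the value $\lambda=12$ suffices, whereas the classical bound requires $\lambda>100$. The constant 9 is not optimized.

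Since $\mathcal E(\lambda)>0$ for every $\lambda$, the margin of the LQG controller can be an arbitrarily small fraction of $\gamma_{\max}$.

### 3.1 An Explicit Youla Parameter

The function $\theta(w)=\tanh(\pi w/2)$ maps the strip $\Sigma=\{|\operatorname{Im}w|<1/2\}$ conformally onto the unit disc. For $L\ge1$, put $\rho=\theta(L)$ and

$$
\varphi(w)=\frac2\pi\operatorname{artanh}\big(\rho\,\theta(w)\big),\qquad \psi(w)=w-\varphi(w)-\frac2\pi(1-\rho)\theta(w). \tag{6}
$$

On the real line $\varphi$ saturates at $\pm L$, so $\psi$ is a soft threshold.

**Proposition 3.2.** *Let $F$ be strictly anticausal and $H$ stable, both $m\times p$, with $\|F+H\|_\infty<1$. For every $L\ge1$ there is a real matrix polynomial $Q$ with*

$$
\|Q-H\|_\infty\le L+5.5,\qquad\|Q\|_2^2\le340\,e^{-\pi L}\|F\|_2^2 .
$$

*One may take any sufficiently long Taylor truncation of the lower left block of $\psi(S)$, where*

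$$
S=\begin{bmatrix}0&-F^*\\H&0\end{bmatrix}.
$$

**Corollary 3.3.** *Let $\mathcal T_Q=\mathcal T_1+\mathcal T_2Q\mathcal T_3$, with all $\mathcal T_i$ stable, $\mathcal T_2^*\mathcal T_2=I$ and $\mathcal T_3\mathcal T_3^*=I$. For every $\lambda\ge8$, a single stable $Q$ satisfies*

$$
\|\mathcal T_Q\|_\infty\le\lambda\inf_{Q'}\|\mathcal T_{Q'}\|_\infty,\qquad\|\mathcal T_Q\|_2^2\le\big(1+e^{-\pi(\lambda-9)}\big)\inf_{Q'}\|\mathcal T_{Q'}\|_2^2 .
$$

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

## 4. Analysis of End-to-End Performance

Measure the model error by $\eta=\gamma/\gamma_{\max}(G^{\tt md})$.

**Proposition 4.1.** *Let $0<\eta\le1/20$. Suppose that $b(G^{\tt md},K)\ge2\gamma$ and $J(G^{\tt md},K)=(1+\varepsilon)J_{\rm opt}(G^{\tt md})$. Then every $G^{\tt pt}\in\mathcal G_\gamma$ satisfies*

$$
\frac{J(G^{\tt pt},K)-J_{\rm opt}(G^{\tt pt})}{J_{\rm opt}(G^{\tt pt})}\le\big(10\eta+6\sqrt\varepsilon\big)^2 .
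$$

Define the minimax sub-optimality under a margin requirement by

$$
\mathcal R(\eta,\lambda)=\sup_{G^{\tt md}}\ \inf_{K:\ b(G^{\tt md},K)\ge\gamma_{\max}/\lambda}\ \sup_{G^{\tt pt}\in\mathcal G_{\eta\gamma_{\max}}}\frac{J(G^{\tt pt},K)-J_{\rm opt}(G^{\tt pt})}{J_{\rm opt}(G^{\tt pt})}.
$$

**Theorem 4.2.** *For $0<\eta\le1/20$ and $2\le\lambda\le1/(2\eta)$,*

$$
\max\big\{\eta^2,\tfrac12e^{-\pi\lambda}\big\}\le\mathcal R(\eta,\lambda)\le\big(10\eta+6e^{-\pi(\lambda-9)/2}\big)^2 .
$$

*Thus $\mathcal R(\eta,\lambda)$ has exact order $\eta^2+e^{-\pi\lambda}$, and near-minimizers of (3) attain this order.*

Both statements are proved in Appendix E.

**Remark 2 (Optimality and robustness).** For $\eta\le1/25$, take $\lambda=9+\frac2\pi\log\frac1\eta$. The controller built from Proposition 3.2 then has margin at least $\gamma_{\max}/\lambda$ and relative sub-optimality at most $256\eta^2$ on the whole ball. Conversely, any uniform $O(\eta^2)$ guarantee requires $\lambda\ge\frac2\pi\log\frac1\eta-O(1)$.

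**Remark 3 (Learned models).** These statements are deterministic. If an identification method returns a normalized model and a ball containing the true plant with probability $1-\delta$, they apply with that probability. For instance, $\eta=O(\sqrt{\log n/n})$ from $n$ samples gives relative sub-optimality $O(\log n/n)$. No identification bound is claimed here.

## 5. Conclusion and Future Work

The worst-case LQG cost of retaining a fraction $1/\lambda$ of the best margin has order $1/(\lambda-1)$ near $\lambda=1$ and order $e^{-\pi\lambda}$ for large $\lambda$. A small model error adds a term of order $\eta^2$.

It remains open whether $e^{\pi\lambda}\mathcal E(\lambda)$ converges, and whether scalar plants already give the supremum in (1). The proof also gives no bound on the controller's order.

## Appendix

Appendix A reviews related work and Appendix B collects preliminaries. Appendices C and D prove the results of Section 3, and Appendix E proves those of Section 4.

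## A. Related Works

*Mixed $\mathcal H_2/\mathcal H_\infty$ control.* The minimum entropy controller (Mustafa and Glover, 1990) is the standard compromise between the two norms. Its counterpart in the Nehari problem satisfies the joint bound of Kaftal et al. (1992) and Foias and Frazho (1992), recalled as Lemma B.2. The exact constrained optimum generally has infinite order (Megretski, 1994), and Malik et al. (2024) study it for a given system. The subject here is its worst-case value over all systems.

*Learning LQG controllers.* Mania et al. (2019) prove a quadratic rate for certainty equivalence. Zheng et al. (2021) prove a linear rate for a robust design on stable plants. In both, the constants and the admissible error depend on the optimal LQG loop. Lee et al. (2026) give asymptotically tight lower bounds for individual instances. The bound in Zhang et al. (2021, Section 4) covers unstable plants, but for normalized factors its right-hand side is at least $\gamma_{\max}^{-2}-1$, however small $\gamma$ is.

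*Harmonic analysis.* The use of a strip, and the first example in Appendix D, come from the exponential integrability of conjugate functions (Zygmund, 1959). Working with the product of the two analytic parts, which appears here in $S^2$, follows Hollenbeck and Verbitsky (2000). Long (2026) obtains the matrix version of their sharp $L^q$ bounds. Dimension-free analytic decompositions are due to Pisier (1992). They allow multiplicative losses in the norms, which must be avoided here.

## B. Norm and Inequality Preliminaries

**Proof of Proposition 2.1.** The matrix $[W^*\ \ Z]$ is unitary on the circle. With $g=F+Q$, the Bézout identities give

$$
V_Q=W^*+Zg,\qquad U_Q=Z^*-gW. \tag{7}
$$

Hence $V_Q^*V_Q=I+g^*g$ and $U_QU_Q^*=I+gg^*$. Right multiplication by $W$ preserves both norms, and $F$ is orthogonal to $Q$. ∎

Let $\kappa=1+\sqrt2$.

**Lemma B.1.** *Let $A$ be a square matrix, and let $g$ be holomorphic near its numerical range, with $|g|<1$ on that range. There is a matrix $P$ with $I\preceq P\preceq\kappa^2I$ and $g(A)^*Pg(A)\prec P$.*

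*Proof.* Crouzeix and Palencia (2017) show that $\|h(A)\|\le\kappa\sup\|h\|$ for matrix-valued holomorphic $h$, with the supremum over the numerical range. If $r\in(0,1)$ bounds $|g|$ there, then $g(A)/r$ is completely polynomially bounded with constant $\kappa$. By Paulsen's theorem (2002, Chapter 9), it is similar to a contraction through a matrix $R$ of condition number at most $\kappa$. Take a suitable multiple of $R^*R$. ∎

**Lemma B.2 (Kaftal–Larson–Weiss; Foias–Frazho).** *For $\mu>\sigma$ there is a stable $Q$ with $\|F+Q\|_\infty\le\mu$ and $\|Q\|_2^2\le\sigma^2\|F\|_2^2/(\mu^2-\sigma^2)$.*

*Proof (included for completeness).* Let $P_-$ be the projection onto negative powers and $\Gamma x=P_-(Fx)$ the Hankel operator on $H^2(\mathbb C^p)$. It has finite rank and norm at most $\sigma$. Put $\Lambda=\mu^2-\Gamma^*\Gamma\succ0$. Acting on columns, define the real-rational matrices $x=\Lambda^{-1}I_p$ and $y=\Gamma x$.

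Pairing $\Lambda x=I_p$ with $\zeta^kx$ for $k\ge0$ gives $\mu^2x^*x-y^*y=x(0)\succ0$ on the circle. So $x$ is invertible there.

Suppose $x(a)v=0$ with $|a|<1$ and $v\ne0$, and write $xv=(\zeta-a)h$. Since $xv$ is $\Lambda$-orthogonal to $\zeta h$ and $\|\Gamma\zeta h\|\le\|\Gamma h\|$,

$$
|a|^2\|h\|_\Lambda^2=\|\zeta h\|_\Lambda^2+\|xv\|_\Lambda^2>\|h\|_\Lambda^2,
$$

a contradiction. Thus $x^{-1}$ is stable.

Now $g=yx^{-1}$ equals $F+Q$ with $Q$ stable, and $g^*g=\mu^2I-x^{-*}x(0)x^{-1}\preceq\mu^2I$. Also $x(0)=\mu^{-2}(I+D)$, where $D\succeq0$ is the compression of $\Gamma^*(\mu^2-\Gamma\Gamma^*)^{-1}\Gamma$ to the constants. Therefore

$$
\|g\|_2^2\le\mu^2p-\operatorname{tr}x(0)^{-1}\le\mu^2\operatorname{tr}D\le\frac{\mu^2\|F\|_2^2}{\mu^2-\sigma^2}.
$$

Subtract $\|F\|_2^2$. ∎

If $\sigma=0$, then $F=0$ and $Q=0$ is optimal for both norms. Otherwise take $\mu=\lambda\sigma$ and use $1+\lambda^2\sigma^2\le\lambda^2/\gamma_{\max}^2$. This gives

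$$
\mathcal E(\lambda)\le1/(\lambda^2-1). \tag{8}
$$

The next lemma is a form of Littlewood's subordination inequality in which $\|B\|_2^2$ replaces the dimension.

**Lemma B.3.** *Let $B$ be $p\times p$ and holomorphic near the closed disc, with $B(0)=0$ and $\|B\|_\infty\le1$. For $0\le r<1$,*

$$
\|B(I-rB)^{-1}\|_2^2\le\frac{3\|B\|_2^2}{1-r^2}.
$$

*Proof.* Put $X=(I-rB)^{-1}$ and $D=(I-B^*B)^{1/2}$. Since $X=I+rBX$ and $BX$ vanishes at $0$,

$$
\|DX\|_2^2=\|X\|_2^2-\|BX\|_2^2=p-(1-r^2)\|BX\|_2^2 .
$$

Let $Y=D(I-rB^*)$. Cyclicity of the trace gives $\langle DX,Y\rangle=\int\operatorname{tr}D^2=p-\|B\|_2^2$. Also $\|Y\|_2^2\le\|I-rB^*\|_2^2\le p+\|B\|_2^2$. Hence

$$
\|DX\|_2^2\ge2\langle DX,Y\rangle-\|Y\|_2^2\ge p-3\|B\|_2^2.
$$

Compare the two displays. ∎

## C. Proof of the Upper Bounds

### C.1 Saturation with an Additive Loss

**Lemma C.1.** *If $S=S_1+iS_2$ with $S_1,S_2$ Hermitian and $\|S_2\|<1/2$, then $\|\varphi(S)\|\le L+5.2$.*

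*Proof.* From (6),

$$
\varphi(w)=\frac1\pi\log\frac{\cosh(\pi(w+L)/2)}{\cosh(\pi(w-L)/2)},\qquad\varphi'(w)=\frac{\theta(w+L)-\theta(w-L)}2 .
$$

The standard integral $\theta(w)=\frac2\pi\int_0^\infty\frac{\sin w\xi}{\sinh\xi}\,d\xi$, valid for $|\operatorname{Im}w|<1$, yields

$$
\varphi(S)=\int_0^\infty k(\xi)\sin(\xi S)\,d\xi,\qquad k(\xi)=\frac2\pi\,\frac{\sin L\xi}{\xi\sinh\xi}.
$$

Write $\sin(\xi S)=\alpha_\xi+i\beta_\xi$ and $\varphi(S)=A_1+iA_2$, with all four matrices Hermitian.

By the Dyson expansion, the coefficient of $t^j$ in $\sin(\xi(S_1+itS_2))$ has norm at most $(\xi/2)^j/j!$. The values at $t=1$ and $t=-1$ are adjoint to each other. Separating even and odd $j$ gives

$$
\|\alpha_\xi-\sin\xi S_1\|\le\cosh\tfrac\xi2-1,\qquad\|\alpha_\xi\|\le\cosh\tfrac\xi2,\qquad\|\beta_\xi\|\le\sinh\tfrac\xi2 .
$$

Since $|\varphi|\le L$ on the real line,

$$
\|A_1\|\le L+\frac2\pi\int_0^\infty\frac{\cosh(\xi/2)-1}{\xi\sinh\xi}\,d\xi\le L+\frac2\pi\int_0^\infty\frac{d\xi}{8\cosh(\xi/2)}=L+\frac14 .
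$$

Next, set

$$
\ell=\int_0^\infty|k(\xi)|\sqrt{\sinh\xi}\,d\xi\le\frac2\pi\int_0^\infty\frac{\min(L\xi,1)}{\xi^{3/2}}\,d\xi=\frac{8\sqrt L}\pi .
$$

From $\sinh^2(\xi/2)\le\frac12\sinh\xi$ we get $\|A_2\|^2\le\ell^2/2$.

The matrices $\sin\xi S$ and $\sin\tau S$ commute. Taking the Hermitian part of their commutator gives $[\alpha_\xi,\beta_\tau]=[\alpha_\tau,\beta_\xi]$. The norm of this matrix is therefore at most both $2\cosh\frac\xi2\sinh\frac\tau2$ and $2\cosh\frac\tau2\sinh\frac\xi2$. It is then at most their geometric mean, $\sqrt{\sinh\xi\sinh\tau}$. Integrating gives $\|[A_1,A_2]\|\le\ell^2$.

Finally $\varphi(S)^*\varphi(S)=A_1^2+A_2^2+i[A_1,A_2]$, so

$$
\|\varphi(S)\|^2\le\big(L+\tfrac14\big)^2+\frac{96}{\pi^2}L\le(L+5.2)^2 .\qquad∎
$$

### C.2 Proof of Proposition 3.2

The function $S$ is stable and $F^*(0)=0$. On the circle, $\|S-S^*\|=\|F+H\|<1$. By the Poisson formula, the imaginary part of $S(\zeta)$ has norm less than $1/2$ on the closed disc, and hence near it. The numerical range of $S(\zeta)$ then lies in $\Sigma$. So $\hat Q=\psi(S)_{21}$ is holomorphic near the closed disc, with real Taylor coefficients.

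Let $\Xi=\operatorname{diag}(I_p,-I_m)$. Since $\Xi S\Xi=-S$, odd functions of $S$ are block off-diagonal. Put $\Theta=\theta(S)$.

**Step 1: the $\mathcal H_\infty$ bound.** Lemma B.1 gives $\|\Theta\|_\infty\le\kappa$, and $1-\rho\le2e^{-\pi}$ because $L\ge1$. By (6) and Lemma C.1,

$$
\|\hat Q-H\|_\infty\le L+5.2+\tfrac4\pi e^{-\pi}\kappa<L+5.4 .
$$

**Step 2: an analytic similarity.** At each point of the circle, Lemma B.1 gives $P$ with

$$
I\preceq P\preceq\kappa^2I,\qquad\Theta^*P\Theta\prec P. \tag{9}
$$

Replacing $P$ by $(P+\Xi P\Xi)/2$ makes it block diagonal and preserves (9). The conditions are convex in $P$, and the strict inequality persists at nearby points. A partition of unity therefore gives a continuous block diagonal solution on the circle. A sufficiently high Fejér mean of it is a trigonometric polynomial that still satisfies (9).

By the matrix Fejér–Riesz theorem, this polynomial equals $R^*R$ on the circle, where $R=\operatorname{diag}(R_1,R_2)$ is a polynomial invertible on the closed disc. Then $\|R\|_\infty\le\kappa$ and $\|R^{-1}\|_\infty\le1$. The function $C=R\Theta R^{-1}$ is holomorphic near the closed disc and block off-diagonal, and $\|C\|_\infty<1$.

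**Step 3: the size of $B=(C^2)_{11}$.** Let $\chi(w)=\theta(w)^2/w$, an odd holomorphic function on $\Sigma$. With $u=\theta(w)$,

$$
w=\frac{2u}\pi\int_0^1\frac{ds}{1-s^2u^2},\qquad\operatorname{Re}\frac1{1-s^2u^2}\ge\frac1{1+s^2}.
$$

Thus $|w|\ge|u|/2$ and $|\chi|\le2$. Von Neumann's inequality, applied to $\chi\circ\theta^{-1}$ and $C$, gives $\|R\chi(S)R^{-1}\|_\infty\le2$. From $\Theta^2=S\chi(S)$,

$$
B=-R_1F^*R_2^{-1}\,\big(R\chi(S)R^{-1}\big)_{21}.
$$

Hence $B(0)=0$ and $\|B\|_2\le2\kappa\|F\|_2$. Also $\|B\|_\infty\le\|C\|_\infty^2<1$.

**Step 4: the $\mathcal H_2$ bound.** Differentiating $\operatorname{artanh}(s\theta)$ in $s$ shows that

$$
\psi=\frac2\pi\int_\rho^1\frac{s^2\theta^3}{1-s^2\theta^2}\,ds .
$$

Therefore

$$
\hat Q=\frac2\pi\int_\rho^1s^2\,R_2^{-1}C_{21}\,B(I-s^2B)^{-1}R_1\,ds .
$$

Lemma B.3 and Step 3 give

$$
\|\hat Q\|_2\le\frac{4\sqrt3\,\kappa^2}\pi\|F\|_2\int_\rho^1\frac{s^2\,ds}{\sqrt{1-s^4}} .
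$$

The integrand is at most $s/\sqrt{2(1-s^2)}$, so the integral is at most $\sqrt{(1-\rho^2)/2}\le\sqrt2\,e^{-\pi L/2}$. Thus

$$
\|\hat Q\|_2^2\le\frac{96\kappa^4}{\pi^2}e^{-\pi L}\|F\|_2^2\le331\,e^{-\pi L}\|F\|_2^2 .
$$

The Taylor series of $\hat Q$ converges uniformly on the circle, so long truncations satisfy both claimed bounds. If $F=0$, then $\hat Q=0$ already. ∎

### C.3 Upper Bounds in Theorem 3.1, and Corollary 3.3

Let $\lambda\ge8$ and $L=\lambda-7$. We may assume $\sigma>0$. Choose $H$ and $s$ with $\|F+H\|_\infty<s$ and $s(L+6.5)\le\lambda\sigma$. Applying Proposition 3.2 to $F/s$ and $H/s$ and rescaling gives $Q$ with

$$
\|F+Q\|_\infty\le\lambda\sigma,\qquad\|Q\|_2^2\le340\,e^{-\pi(\lambda-7)}\|F\|_2^2\le e^{-\pi(\lambda-9)}\|F\|_2^2 .
$$

By Proposition 2.1, $K_Q$ is feasible in (1), and the upper bound in (5) follows. For $2\le\lambda\le8$ it follows from (8). Together, (5) and (8) give the upper bound in (4).

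For the corollary, shift $Q$ so that $F=\mathcal T_2^*\mathcal T_1\mathcal T_3^*$ is strictly anticausal. Then

$$
\|\mathcal T_Q\|_2^2=\|\mathcal T_1\|_2^2+\|Q\|_2^2,\qquad\|F\|_2\le\|\mathcal T_1\|_2,
$$

$$
\|F+H\|_\infty\le\|\mathcal T_H\|_\infty,\qquad\|\mathcal T_Q\|_\infty\le\|\mathcal T_H\|_\infty+\|Q-H\|_\infty .
$$

Repeat the argument with $\inf_H\|\mathcal T_H\|_\infty$ in place of $\sigma$, choosing $\|\mathcal T_H\|_\infty<s$. If that infimum is zero, then $\mathcal T_1=0$ and $Q=0$ works. ∎

## D. Proof of the Lower Bounds

The first lemma is a form of the known correspondence between plants and Hankel operators (cf. Fuhrmann and Ober, 1993).

**Lemma D.1.** *Every scalar strictly anticausal $f$ is the function $F$ of some strictly proper plant.*

*Proof.* Write $f=\sum_{k\ge1}f_k\zeta^{-k}$. On $H^2$ with real coefficients, define $\Gamma x=(P_-(fx))^*$. Its range consists of stable functions vanishing at $0$. On $\zeta H^2$ its matrix $(f_{i+j})_{i,j\ge1}$ is symmetric, so $I+\Gamma^2$ is invertible there. Put

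$$
M=1-(I+\Gamma^2)^{-1}\Gamma^21,\qquad N=-\Gamma M.
$$

Then $\Gamma N=M-1$. So $M,N$ are stable, $M(0)=1$, $N(0)=0$, and

$$
V_0=\begin{bmatrix}M^*-Nf\\N^*+Mf\end{bmatrix}
$$

has no negative powers. The function $[M\ \ N]V_0=|M|^2+|N|^2$ is stable and real on the circle, so it is a positive constant. Rescale $M,N$ to make it $1$. The plant $N/M$ then has normalized coprime factors $M,N$, and $Z^*V_0=f$. ∎

Suppose $f\neq0$ and $\inf_q\|f+q\|_\infty\le1$. Apply the lemma to $tf$, with $t>0$. Any $Q$ feasible in (1) satisfies $\|f+Q/t\|_\infty\le\lambda\sqrt{1+t^{-2}}$, and its relative excess cost is $\|Q\|_2^2/(1+t^2\|f\|_2^2)$. Letting $t\to\infty$ gives, for every $\mu>\lambda$,

$$
\mathcal E(\lambda)\ge\frac{\inf\{\|q\|_2^2:\ q\text{ stable},\ \|f+q\|_\infty\le\mu\}}{\|f\|_2^2}. \tag{10}
$$

**The exponential lower bound.** Let $v(\zeta)=\frac2\pi\operatorname{artanh}\zeta$. Then $|\operatorname{Im}v|\le1/2$ and $\|v\|_2^2=1/2$. For $\omega$ uniformly distributed, $\operatorname{Re}v(e^{i\omega})=\frac1\pi\log|\cot(\omega/2)|$ has density $\operatorname{sech}\pi x$.

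Let $v_n$ be the Fejér means of $v$, and take $f=v_n^*$. Then $|f-v_n|=2|\operatorname{Im}v_n|\le1$, so (10) applies. Every $q$ in (10) satisfies $|q|\ge(|v_n|-\mu)_+$ pointwise. Letting $n\to\infty$ and $\mu\downarrow\lambda$, we obtain for all $\lambda>1$

$$
\mathcal E(\lambda)\ge4\int_\lambda^\infty(x-\lambda)^2\operatorname{sech}(\pi x)\,dx\ge\frac{16\,e^{-\pi\lambda}}{\pi^3(1+e^{-2\pi})}\ge\tfrac12e^{-\pi\lambda}.
$$

**The lower bound near $\lambda=1$.** Let $1<\lambda<\mu<3/2$ and $0<a<1$, and take $f=(1-a^2)/(\zeta-a)$. Then $\|f\|_2^2=1-a^2$, and $|f-a|=1$ on the circle.

For $q$ as in (10), the function $h=(f+q)\frac{\zeta-a}{1-a\zeta}$ is stable, with $|h|\le\mu$ and $h(a)=1$. The mean of $\mu-|h|$ under harmonic measure at $a$ is therefore at most $\mu-1$. By Markov's inequality, the set $\{|h|\ge1/2\}$ has harmonic measure at least $1-2(\mu-1)$.

The shortest set with this harmonic measure is the arc $|\omega|\le\omega_0$, where

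$$
\tan\frac{\omega_0}2=\frac{1-a}{1+a}\cot\pi(\mu-1).
$$

Thus $\|f\|_2^2+\|q\|_2^2=\|h\|_2^2\ge\omega_0/(4\pi)$. Letting $a\uparrow1$ and $\mu\downarrow\lambda$ gives

$$
\mathcal E(\lambda)\ge\frac{\cot\pi(\lambda-1)}{8\pi}-1 .
$$

This proves the lower bound in (4) near $\lambda=1$, and the exponential bound proves it elsewhere. Theorem 3.1 follows. ∎

## E. Sub-optimality Guarantee Proofs

### E.1 Proof of Proposition 4.1

Write $K=K_Q$, $V=V_Q$ and $h_0=\|V_0\|_2=\sqrt{J_{\rm opt}(G^{\tt md})}$. The hypotheses give $\|Q\|_2=\sqrt\varepsilon\,h_0$ and $\gamma\|V\|_\infty\le1/2$. Let $W'=W+\Delta$ be the factors of $G^{\tt pt}$, which are coprime because $W'V$ has a stable inverse. Put $T'=T(G^{\tt pt},K)$.

**Step 1: a fourth-moment bound.** For any stable $H$, (7) gives $V_0^*V_H=V_0^*V_0+F^*H$. The last term contains only positive powers of $\zeta$. So $V_0^*V_H$ and the Hermitian function $V_0^*V_0$ have the same Fourier coefficients of nonpositive index. It follows that $\|V_0^*V_0\|_2\le\sqrt2\,\|V_0^*V_H\|_2$. Optimizing over $H$ gives

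$$
\|V_0^*V_0\|_2\le\sqrt2\,h_0/\gamma_{\max}.
$$

By Cauchy–Schwarz, $\|V^*V_0\|_2\le\frac12(\|V^*V\|_2+\|V_0^*V_0\|_2)$. Since $V^*V=V^*V_0+V^*ZQ$,

$$
\|V^*V\|_2\le\sqrt2\,h_0/\gamma_{\max}+2\|V\|_\infty\|Q\|_2 . \tag{11}
$$

**Step 2: the change in the closed loop.** By (2),

$$
T'-T_Q=VEU_Q,\qquad E=(I+\Delta V)^{-1}\Delta Z,\qquad\|E\|_\infty\le2\gamma .
$$

By (7), with $g=F+Q$, the squared Frobenius norm of $VEU_Q$ is the sum of those of $E$, $gE$, $Eg$ and $gEg$. This sum is at most $\|E\|^2\operatorname{tr}[(I_p+g^*g)^2]$. Hence $\|T'-T_Q\|_2\le2\gamma\|V^*V\|_2$. Using (11) and $\|T_Q-T_0\|_2=\|Q\|_2$,

$$
\|T'-T_0\|_2\le\big(2\sqrt2\,\eta+3\sqrt\varepsilon\big)h_0. \tag{12}
$$

**Step 3: near-orthogonality.** The closed loops achievable on $G^{\tt pt}$ form the affine space $T'+\mathcal N$, where

$$
\mathcal N=\{Y'W':\ Y'\text{ stable of size }(p+m)\times p,\ W'Y'=0\}.
$$

Let $\Pi$ be the orthogonal projection onto the $L^2$ closure of $\mathcal N$. Then

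$$
J(G^{\tt pt},K)-J_{\rm opt}(G^{\tt pt})=\|\Pi T'\|_2^2,\qquad J_{\rm opt}(G^{\tt pt})=\|(I-\Pi)T'\|_2^2 .
$$

Since $\|\Delta\|_\infty<\eta\gamma_{\max}$, we can choose $H$ with $\|\Delta\|_\infty\|V_H\|_\infty\le\eta$. For $Y=Y'W'\in\mathcal N$, put

$$
Y_0=(I-T_H)YT_H=Z(U_HYV_H)W .
$$

Then $\langle T_0,Y_0\rangle=\langle F,U_HYV_H\rangle=0$. The identities $T_HY=-V_H\Delta Y$ and $Y(I-T_H)=Y'\Delta ZU_H$ give

$$
Y-Y_0=-V_H\Delta Y+(I+V_H\Delta)\,Y'\Delta ZU_H .
$$

Also $\|Y'\|_2\le\|Y\|_2/(1-\gamma)$, $\gamma\le\eta$ and $\|U_H\|_\infty=\|V_H\|_\infty$. Therefore

$$
\|Y-Y_0\|_2\le\eta\Big(1+\frac{1+\eta}{1-\eta}\Big)\|Y\|_2\le2.11\,\eta\|Y\|_2 .
$$

It follows that $\|\Pi T_0\|_2\le2.11\,\eta h_0$. With (12),

$$
\|\Pi T'\|_2\le(5\eta+3\sqrt\varepsilon)h_0. \tag{13}
$$

**Step 4: the optimal cost of the true plant.** Apply (8) with $\lambda=1/(2\eta)\ge10$. It gives a controller with margin at least $2\gamma$ and nominal relative excess at most $0.101^2$. By (12), its closed loop $T''$ on $G^{\tt pt}$ satisfies $\|T''-T_0\|_2\le0.45h_0$. Step 3 gives $\|(I-\Pi)T_0\|_2\ge0.99h_0$. Hence

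$$
\sqrt{J_{\rm opt}(G^{\tt pt})}=\|(I-\Pi)T''\|_2\ge h_0/2 .
$$

Combining this with (13) proves the proposition. ∎

### E.2 Proof of Theorem 4.2

Since $\lambda\le1/(2\eta)$, every controller feasible in (3) has margin at least $2\gamma$. The upper bound follows from Proposition 4.1 and (5). The nominal plant belongs to the ball, so $\mathcal R(\eta,\lambda)\ge\mathcal E(\lambda)\ge\frac12e^{-\pi\lambda}$.

For the remaining bound take the scalar model $G^{\tt md}=0$, for which $\gamma_{\max}=1$. The ball contains the static plants $\pm t$ for $0<t<\eta$, and both have optimal cost $1$. For any feasible $K$,

$$
J(\pm t,K)=\int\frac1{c_\pm},\qquad c_\pm=\frac{|1\pm tK|^2}{(1+t^2)(1+|K|^2)},\qquad\frac{c_++c_-}2\le\frac1{1+t^2}.
$$

By convexity of $1/x$, the average of the two costs is at least $1+t^2$. Letting $t\uparrow\eta$ gives $\mathcal R(\eta,\lambda)\ge\eta^2$. ∎
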